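# Improved Rates and Explicit Capacity-Achieving Schemes for Secret Sharing from Finite Correlated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dealer and several participants observe a finite memoryless source, and the dealer sends one public message of limited rate. Authorized sets of participants must recover a secret, and unauthorized sets must learn nothing about it. Sultana and Chou gave an explicit scheme for the best known single-letter secret rate. We prove a single-letter rate that is never smaller. For a binary dealer and three participants, it can be larger by an arbitrary factor, and it can be positive when the earlier rate is zero.

We prove matching converses for classes of non-degraded sources with a binary dealer. The new rate is the capacity at every communication rate when the dealer's bit is uniform, the authorized sets have symmetric observations, and a strongest unauthorized set observes an erasure channel. It is the capacity at large communication rates when a weakest authorized set is more capable than every unauthorized set.

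For every finite source and access structure, all rates below capacity are achieved by a deterministic concatenated scheme with $O(N\log N)$ operations and exponentially small error and leakage. The constants depend on the source, the access structure and the rates.

## I. Introduction

In the secret sharing schemes of Shamir [2] and Blakley [3], shares travel over private channels. In the source model, see, e.g., [4], these channels are replaced by correlated observations and a public message.

Sultana and Chou [1] study this model with an arbitrary access structure and a public message of rate $R_p$. Let $X$ be the dealer's observation, and let $Y_{\mathcal A}$ and $Y_{\mathcal B}$ be those of an authorized set $\mathcal A$ and an unauthorized set $\mathcal B$. For binary $X$, their main theorem gives an explicit scheme for the rate

$$R_0(R_p)\triangleq\sup_{U-V-X-Y_{[J]}}\Big[\min_{\mathcal A}I(V;Y_{\mathcal A}|U)-\max_{\mathcal B}I(V;Y_{\mathcal B}|U)\Big]^+ \tag{1}$$

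subject to

$$R_p\ge\max_{\mathcal A}I(U;X|Y_{\mathcal A})+\max_{\mathcal A}I(V;X|UY_{\mathcal A}). \tag{2}$$

They leave converses under a rate constraint open. In (1), a single pair $(U,V)$ has to serve all sets of participants. We show that different sets can use different auxiliary variables within one code.

### A. Contributions

1. For every finite source and access structure, we prove a single-letter rate that contains (1) (Theorem 1). The improvement can be by an unbounded factor (Examples 1 and 2).
2. We show that this rate is the capacity for a class of symmetric binary sources at every $R_p$ (Theorem 2), and for two classes of binary sources without symmetry at large $R_p$ (Theorem 3). The number of participants is arbitrary.
3. We give an explicit scheme for every rate below the capacity of any finite source (Proposition 1).

We also extend the capacity result of [1, Cor. 1], in which all participants are needed, to every $R_p$ (Proposition 2).

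The main idea behind Theorem 3 is that, for binary $X$, any finite family of binary auxiliary variables can be read off a single finite random walk, stopped at different times. We bin each node of the walk's tree separately. Each set of participants is then analyzed at its own stopping time, and the auxiliary variables need not form a Markov chain.

### B. Related works

The rate (1) was first obtained, non-constructively, by Tavangaran, Boche and Schaefer [5], who also gave a multi-letter capacity formula for unlimited communication. For one authorized and one unauthorized set, (1) is the capacity [6]. Gaussian sources, compound identifiers and growing access structures are studied in [7], [8] and [9], respectively.

The closest work on improving (1) concerns wiretap channels. Chia and El Gamal [10] showed that the channel analogue of (1) is not optimal for two receivers and one eavesdropper. Their indirect decoding of a superposition code lets two receivers use different auxiliary variables. The achievability part of Theorem 2 is a rate-limited source version of that idea. Gains against several eavesdroppers were found for parallel Gaussian channels in [11]. Neither work has a public communication constraint.

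Our tools have the following origins. Lemma 1 is a random binning statement in the spirit of [12], and the function in it is the polymatroid convolution studied in [13]. Describing auxiliary variables by posterior laws goes back to [14]. The walk in Lemma 3 is a finite form of Skorokhod embedding by exit times, as in [15]. Proposition 1 combines concatenation [16], privacy amplification of a weakly secure code [17], and seed reuse [18].

### C. Organization of the paper

Sections II and III fix the notation and the model, and Section IV states the results. Section V contains three auxiliary lemmas. The proofs occupy Sections VI to IX, and Section X concludes.

## II. Notation

All random variables have finite alphabets, and logarithms are in base 2. We write $[L]=\{1,\dots,L\}$, $X^{1:N}=(X^1,\dots,X^N)$ and $W_{\mathcal T}=(W_\ell)_{\ell\in\mathcal T}$. For $b\in\mathbb R^L$, let $b(\mathcal T)=\sum_{\ell\in\mathcal T}b_\ell$. Vectors are compared componentwise.

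The binary entropy function is $h$, with inverse $h^{-1}:[0,1]\to[0,\frac12]$, and $a*a'=a(1-a')+a'(1-a)$. The $\ell_1$ distance between distributions is $\mathbb V$. BSC and BEC stand for binary symmetric channel and binary erasure channel.

## III. Problem Statement

The source $p_{XY_{[J]}}$ is memoryless, and $p_X$ has full support. The dealer observes $X^{1:N}$ and Participant $j$ observes $Y_j^{1:N}$. The authorized sets form a nonempty monotone family $\mathbb A\subseteq2^{[J]}$. The unauthorized sets form a nonempty family $\mathbb U\subseteq2^{[J]}\setminus\mathbb A$. Throughout, $\mathcal A$ ranges over $\mathbb A$, $\mathcal B$ ranges over $\mathbb U$, and $0<R_p<\infty$. Auxiliary variables are always jointly independent of $Y_{[J]}$ given $X$.

**Definition 1.** A scheme of length $N$ consists of a public message $M\in\mathcal M$ and a secret $S\in\mathcal S$, both functions of $X^{1:N}$, and, for each $\mathcal A$, an estimate $\hat S(\mathcal A)$ that is a function of $(M,Y_{\mathcal A}^{1:N})$. Its error and leakage are

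$$P_e\triangleq\max_{\mathcal A}\mathbb P[\hat S(\mathcal A)\ne S],\qquad \Lambda\triangleq\max_{\mathcal B}\big[\log|\mathcal S|-H(S|MY_{\mathcal B}^{1:N})\big].$$

**Definition 2.** A rate $R_s$ is achievable if, for all large $N$, there are schemes with $|\mathcal M|\le2^{NR_p}$ and $|\mathcal S|\ge2^{NR_s}$ such that $P_e\to0$ and $\Lambda\to0$. The secret capacity $C_s(R_p)$ is the supremum of these rates.

The condition $\Lambda\to0$ combines the strong security and uniformity conditions of [1]. Leaving samples unused gives

$$C_s(\lambda R_p)\ge\lambda C_s(R_p),\qquad 0<\lambda<1. \tag{3}$$

Similarly, the capacity of the $n$-fold source at communication rate $nR_p$ is at most $nC_s(R_p)$.

We use two known results.

**Fact 1** ([5, Th. 1], with the pairs $(\mathcal A,\mathcal B)$ as states). For any finite source, if $U-V-X-Y_{[J]}$ and (2) holds strictly, then $C_s(R_p)$ is at least the bracket in (1).

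**Fact 2** ([6, Th. 2.6]). For every $\mathcal A$ and $\mathcal B$,

$$C_s(R_p)\le\max\big\{I(V;Y_{\mathcal A}|U)-I(V;Y_{\mathcal B}|U):\ U-V-X-Y_{[J]},\ I(V;X|Y_{\mathcal A})\le R_p\big\}.$$

An *observation* is $X$ or any $Y_{\mathcal P}$ with $\mathcal P\subseteq[J]$. For observations $O$ and $O'$, we use the standard orders [22]:

- $O$ is *less noisy* than $O'$, written $O\succeq O'$, if $I(V;O|U)\ge I(V;O'|U)$ for all $(U,V)$.
- $O$ is *more capable* than $O'$ if $I(X;O|U)\ge I(X;O'|U)$ for all $U$.

A set $\mathcal A_0\in\mathbb A$ is *weakest* if $Y_{\mathcal A}\succeq Y_{\mathcal A_0}$ for all $\mathcal A$. A set $\mathcal B_0\in\mathbb U$ is *strongest* if $Y_{\mathcal B_0}\succeq Y_{\mathcal B}$ for all $\mathcal B$. For instance, a unique minimal authorized set is weakest, and a unique maximal unauthorized set is strongest.

## IV. Main Results

Section IV-A treats arbitrary finite sources, Section IV-B gives capacity formulas, and Section IV-C turns to secret-key generation.

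### A. Secret Sharing

**Proposition 1.** Fix a finite source, an access structure, and $0<R_s<C_s(R_p)$. For all large $N$, the deterministic scheme of Section VI has communication rate at most $R_p$, secret rate at least $R_s$, and $P_e,\Lambda\le2^{-\Omega(N)}$. Encoding and decoding take $O(N\log N)$ operations on words of $O(\log N)$ bits.

The scheme is constructed in time polynomial in $N$ from a finite table that does not depend on $N$. For rational source probabilities and rates, a terminating search finds this table.

*Proof.* See Section VI. ∎

The implied constants depend on the source, the access structure and the rates. By Proposition 1, every lower bound on $C_s$ below is approached by an explicit scheme.

For auxiliary variables $W=(W_1,\dots,W_L)$, an observation $O$, and $b\in\mathbb R_+^L$, define

$$\rho_O(b)\triangleq\min_{\mathcal T\subseteq[L]}\big[H(W_{\mathcal T}|O)+b([L]\setminus\mathcal T)\big]. \tag{4}$$

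We write $\rho_{\mathcal P}$ when $O=Y_{\mathcal P}$, and use the same convention for other quantities indexed by observations.

**Theorem 1.** For every finite source and access structure, every $L$ and $W$, and all $0\le b\le b'$,

$$C_s(R_p)\ge\min_{\mathcal B}\big[\rho_{\mathcal B}(b')-\rho_{\mathcal B}(b)\big]-\max_{\mathcal A}\big[\rho_{\mathcal A}(b')-\rho_{\mathcal A}(b)\big] \tag{5}$$

provided that

$$R_p\ge\max_{\mathcal A}\rho_{\mathcal A}(b')-\rho_X(b'). \tag{6}$$

The scheme of Section VI achieves every positive rate below the right side of (5).

*Proof.* See Section VII. ∎

To recover (1), take $W_1=U$, $W_2=(U,V)$, $b=(\omega,0)$ and $b'=(\omega,\omega)$ with $\omega$ large. Then $\rho_O(b)=H(U|O)$ and $\rho_O(b')=H(UV|O)$. So (5) becomes the bracket in (1), and (6) becomes

$$R_p\ge\max_{\mathcal A}I(V;X|Y_{\mathcal A}), \tag{7}$$

which is implied by (2).

### B. Capacity Results

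The lower bounds in this section are all instances of Theorem 1.

Let $X$ be a uniform bit. An observation $O$ is *symmetric* if it is equivalent to $(D,X\oplus Z)$, where $(D,Z)$ is independent of $X$, $D\in[0,\frac12]$, and $Z$ is Bernoulli$(D)$ given $D$. Any collection of conditionally independent BSC and BEC outputs is symmetric.

For $t\in[0,1]$, let $V_t$ be the output of a BSC with input $X$ and crossover probability $h^{-1}(1-t)$, so that $I(V_t;X)=t$. Define

$$\phi_O(t)\triangleq I(V_t;O)=1-\mathbb E\,h\big(D*h^{-1}(1-t)\big).$$

By Mrs. Gerber's lemma [19], $\phi_O$ is concave, and it is strictly concave for a BSC with crossover probability in $(0,\frac12)$. For a BEC of capacity $z$, we have $\phi_O(t)=zt$.

**Theorem 2.** Let $X$ be a uniform bit, and let $\mathcal B_0$ be a strongest unauthorized set. Assume that $Y_{\mathcal B_0}$ and all $Y_{\mathcal A}$ are symmetric, and that each $\phi_{\mathcal A}$ is a concave function of $\phi_{\mathcal B_0}$. Then, for every $R_p>0$,

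$$C_s(R_p)=\min_{\mathcal A}\ \max_{t\in[0,1]:\ t-\phi_{\mathcal A}(t)\le R_p}\big[\phi_{\mathcal A}(t)-\phi_{\mathcal B_0}(t)\big]. \tag{8}$$

The concavity assumption always holds if $Y_{\mathcal B_0}$ is the output of a BEC of positive capacity.

**Theorem 3.** Let $X$ be binary, with any distribution.

(a) If $\mathcal A_0$ is a weakest authorized set and $R_p\ge H(X|Y_{\mathcal A_0})$, then

$$C_s(R_p)\ge\min_{\mathcal B}\max_U\big[I(X;Y_{\mathcal A_0}|U)-I(X;Y_{\mathcal B}|U)\big]. \tag{9}$$

Equality holds if $Y_{\mathcal A_0}$ is more capable than every $Y_{\mathcal B}$.

(b) If $\mathcal B_0$ is a strongest unauthorized set and $R_p\ge H(X|Y_{\mathcal B_0})$, then

$$C_s(R_p)\ge\min_{\mathcal A}\max_V\big[I(V;Y_{\mathcal A})-I(V;Y_{\mathcal B_0})\big]. \tag{10}$$

Equality holds if, for the given $p_X$, we have $I(U;Y_{\mathcal A})\ge I(U;Y_{\mathcal B_0})$ for all $U$ and $\mathcal A$.

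*Proof of Theorems 2 and 3.* See Section VIII. ∎

In (8)–(10), the auxiliary variable is chosen after the set of participants. In (1), it is chosen before. The following examples show what this changes. All have a uniform bit $X$, $J=3$ and $R_p\ge1$. They are verified in Section VIII-D.

**Example 1 (unbounded gain, with the capacity known).** Let $\mathbb A$ consist of the sets that contain 1 or 2, and let $\mathbb U=\{\emptyset,\{3\}\}$. The observations are conditionally independent given $X$. Let $Y_1$ be a BSC output with crossover probability in $(0,\frac12)$. Fix $t_0\in(0,1)$ and put

$$z=\phi_{\{1\}}(t_0)/t_0,\qquad \delta=\max_t\big[\phi_{\{1\}}(t)-zt\big]>0.$$

Let $Y_2$ and $Y_3$ be BEC outputs of capacities $z+\delta$ and $z$. Then $C_s(R_p)=\delta$, whereas $R_0(R_p)\le t_0\delta$. The ratio is unbounded as $t_0\to0$.

**Example 2 (the earlier rate is zero).** Let $\mathbb A$ consist of the sets that contain 1, and let $\mathbb U=\{\{2\},\{3\}\}$. Let $Z_2,Z_3$ be uniform bits and $Q$ be uniform on $\{2,3\}$, with $X,Z_2,Z_3,Q$ independent. Put

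$$Y_2=\min(X,Z_2),\qquad Y_3=\max(X,Z_3),\qquad Y_1=(Q,Y_Q).$$

Then $R_0(R_p)=0$, whereas the right side of (9) exceeds $0.03$.

**Example 3 (a more capable source).** Keep the access structure of Example 2. Let $Y_2$ be a BSC output of capacity $z\in(0,1)$, and put $\delta=\max_t[\phi_{\{2\}}(t)-zt]$. Let $Y_1$ and $Y_3$ be BEC outputs of capacities $z$ and $z-\delta$. Then (9) holds with equality, and $C_s(R_p)=\delta>R_0(R_p)$.

If "more capable" is strengthened to "less noisy", there is no gain over (1). In that case we have a converse for all alphabets and all communication rates.

**Proposition 2.** Let $\mathcal A_0$ be a weakest authorized set with $Y_{\mathcal A_0}\succeq Y_{\mathcal B}$ for all $\mathcal B$. This holds in particular if $\mathbb A=\{[J]\}$. Then

$$C_s(R_p)=\sup_{V:\ I(V;X|Y_{\mathcal A_0})\le R_p}\ \min_{\mathcal B}\big[I(V;Y_{\mathcal A_0})-I(V;Y_{\mathcal B})\big]. \tag{11}$$

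*Proof.* See Section IX. ∎

### C. Application to Secret-Key Generation

One-way key generation with several receivers and several non-colluding eavesdroppers is the case in which the minimal authorized sets and the unauthorized sets are singletons. Theorem 2 thus gives the rate-limited key capacity for a uniform bit, any number of symmetric receivers, and any number of erasure eavesdroppers of positive capacity. Theorem 3(a) gives the key capacity at large $R_p$ for a binary source and one receiver that is more capable than each eavesdropper.

Viewing receiver–eavesdropper pairs as states, Examples 1 and 2 also show that the bound of [5, Th. 1] can be an arbitrarily small fraction of the compound key capacity.

## V. Auxiliary Results

### A. Entropy of Random Bins

**Lemma 1.** Fix $W$ and $0\le b\le b'$, and let $(W^{1:n},X^{1:n},Y_{[J]}^{1:n})$ be i.i.d. There are a function $\Phi_{b'}$ of $W^{1:n}$ and a function $\Phi_b$ of $\Phi_{b'}$ such that, for every observation $O$ and each $a\in\{b,b'\}$,

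$$H(\Phi_a|O^{1:n})=n\rho_O(a)+O(\sqrt n).$$

*Proof.* Independently for each $\ell$, apply to $W_\ell^{1:n}$ a uniformly random function with $\lceil nb'_\ell\rceil$ output bits. Let $\Phi_a$ consist of the first $\lceil na_\ell\rceil$ bits of the $\ell$-th output, for all $\ell$.

For any $\mathcal T$, the variable $\Phi_a$ is determined by $W_{\mathcal T}^{1:n}$ and its own components outside $\mathcal T$. Hence, for every choice of the functions,

$$H(\Phi_a|O^{1:n})\le n\rho_O(a)+L. \tag{12}$$

Consider two values of $W^{1:n}$ whose components agree exactly for $\ell\in\mathcal T$. They have the same image with probability at most $2^{-na(\mathcal T^c)}$. So, for fixed $(w,o)$, the average over the functions of $\mathbb P[\Phi_a=\Phi_a(w)\mid O^{1:n}=o]$ is at most

$$\sum_{\mathcal T}p(w_{\mathcal T}|o)\,2^{-na(\mathcal T^c)}.$$

Put $\xi_{\mathcal T}=-\log p(W_{\mathcal T}^{1:n}|O^{1:n})+na(\mathcal T^c)$. By Jensen's inequality, the average of $H(\Phi_a|O^{1:n})$ is at least $\mathbb E[\min_{\mathcal T}\xi_{\mathcal T}]-L$. Each $\xi_{\mathcal T}$ has mean at least $n\rho_O(a)$ and variance $O(n)$, so this is at least $n\rho_O(a)-O(\sqrt n)$.

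The gaps in (12) are nonnegative, and their sum over the finitely many pairs $(O,a)$ has average $O(\sqrt n)$. Some choice of the functions therefore makes all of them $O(\sqrt n)$. ∎

### B. Cuts

For an observation $O$, define $c^O\in\mathbb R_+^L$ by $c_\ell^O=H(W_\ell|W_{[\ell-1]}O)$. If $O\succeq O'$, then $c^O\le c^{O'}$.

Call $\mathcal T\subseteq[L]$ a *cut* if $c^O(\mathcal T)=H(W_{\mathcal T}|O)$ for every observation $O$. By the chain rule, every prefix $[\ell]$ is a cut.

**Lemma 2.** Let $O$ and $O'$ be observations.

(i) If $b\ge c^O$, then $\rho_O(b)=H(W|O)$.

(ii) If $b\le c^O$, then $\rho_O(b)=b([L])$.

(iii) If $\mathcal T$ is a cut, then $\rho_O(c^{O'})\le H(W_{\mathcal T}|O)+H(W|W_{\mathcal T}O')$.

*Proof.* Conditioning reduces entropy, so $H(W_{\mathcal T}|O)\ge c^O(\mathcal T)$ for every $\mathcal T$. In case (i), every term of (4) is therefore at least $c^O([L])=H(W|O)$, with equality at $\mathcal T=[L]$. In case (ii), every term is at least $b([L])$, with equality at $\mathcal T=\emptyset$. For (iii), use $\mathcal T$ in (4) and note that $c^{O'}(\mathcal T^c)=H(W|O')-H(W_{\mathcal T}|O')$. ∎

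### C. Simultaneous Embedding

Let $X$ be binary, with $p=\mathbb P[X=1]$. For an auxiliary variable $U$, write $\pi_U=\mathbb P[X=1|U]$. Let $i_O(q)$ be the mutual information across the channel $p_{O|X}$ with a Bernoulli$(q)$ input. Then

$$I(X;O|U)=\mathbb E\,i_O(\pi_U),\qquad I(U;O)=i_O(p)-\mathbb E\,i_O(\pi_U). \tag{13}$$

**Lemma 3.** Let $X$ be binary, and let $U_1,\dots,U_m$ be auxiliary variables with at most two values each. There are auxiliary variables $W=(W_1,\dots,W_L)$ that determine $X$, and cuts $\mathcal T_1,\dots,\mathcal T_m$, such that $\pi_{W_{\mathcal T_j}}$ has the same law as $\pi_{U_j}$ for every $j$.

*Proof.* If $\pi_{U_j}$ is constant, take $\mathcal T_j=\emptyset$. Otherwise it takes two values $a_j<p<a'_j$. Let $\mathcal G$ be the finite set consisting of $0$, $p$, $1$ and all these values.

*The walk.* Start at $p$, and repeat the following step until $0$ or $1$ is reached. Let $g^-$ be the largest point of $\mathcal G$ below all positions visited so far, and let $g^+$ be the smallest point above all of them. Move to $g^-$ or $g^+$, with the probabilities that preserve the mean.

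Each step visits a new point, so the walk ends in fewer than $|\mathcal G|$ steps. It is a martingale, so it ends at $1$ with probability $p$. We may therefore identify its endpoint with $X$, and take the path independent of $Y_{[J]}$ given $X$. Given any initial segment of the path, the probability of $X=1$ equals the current position.

*The variables.* Call a possible unfinished initial segment a *node*, and list the nodes by nondecreasing length. For a node $\nu$, let $W_\nu$ be the next position if the path begins with $\nu$, and a fixed dummy symbol otherwise. Then $W$ determines the path, and hence $X$.

Let $\mathcal D$ be any set of nodes that precede $\nu$ in the list and include all proper initial segments of $\nu$. Then $W_{\mathcal D}$ determines whether the event $E_\nu$ that the path begins with $\nu$ occurs. Outside $E_\nu$, the variable $W_\nu$ is constant. On $E_\nu$, the variable $W_{\mathcal D}$ is constant. Thus

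$$H(W_\nu|W_{\mathcal D}O)=\mathbb P[E_\nu]\,H(W_\nu|O,E_\nu),$$

which does not depend on $\mathcal D$ and so equals $c_\nu^O$. By the chain rule, every set of nodes that is closed under initial segments is a cut.

*The cuts.* Let $\mathcal T_j$ be the set of nodes that have visited neither $a_j$ nor $a'_j$. It is closed under initial segments. The running minimum and maximum of the walk move by one point of $\mathcal G$ at a time, so every complete path visits $\{a_j,a'_j\}$.

Knowing $W_{\mathcal T_j}$ is equivalent to knowing the path up to the first such visit. Hence $\pi_{W_{\mathcal T_j}}\in\{a_j,a'_j\}$. Its mean is $p$, and this determines its law. ∎

## VI. Proof of Proposition 1

We use the expander codes of Sipser and Spielman in syndrome form. Their decoder reads only the values of the parity checks.

**Fact 3** ([20]). For every $\eta>0$ there is $\theta>0$ with the following property. For all large $k$, one can construct in polynomial time a linear map $\mathrm{syn}$ on $\mathbb F_2^k$ with at most $\eta k$ output bits. The map is computable in $O(k)$ operations, and any $e$ of weight at most $\theta k$ can be recovered from $\mathrm{syn}(e)$ in $O(k)$ operations.

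### A. Coding Scheme

By (3), there is a rational $\gamma>0$ with $R_p>3\gamma$ and $C_s(R_p-3\gamma)>R_s+6\gamma$. Let $\beta=\lceil\log|\mathcal X|\rceil$, and take a rational $\theta$ from Fact 3 with $\eta=\gamma/\beta$.

*Inner code.* The secret of a scheme of length $n$ takes at most $|\mathcal X|^n$ values. By Definition 2, for some $n$ there are therefore functions $M_0\in\{0,1\}^m$ and $K\in\{0,1\}^{\beta n}$ of $X^{1:n}$, and estimates $\hat K(\mathcal A)$ computed from $(M_0,Y_{\mathcal A}^{1:n})$, such that

$$m\le n(R_p-2\gamma),\qquad \max_{\mathcal A}\mathbb P[\hat K(\mathcal A)\ne K]<\frac\theta2,\qquad \min_{\mathcal B}H(K|M_0Y_{\mathcal B}^{1:n})>n(R_s+5\gamma). \tag{14}$$

These maps form the table. For rational data, they are found by enumerating all finite codes while evaluating the entropies to increasing precision. The search ends because the entropy inequality is strict.

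*Parameters.* Let $q=1-\sum_xp_X(x)^2$, which is positive since $C_s(R_p)>0$. Fix an integer $r\ge2\beta/\gamma$ such that

$$r(R_s+\gamma)>(r+8\beta/q)R_s.$$

We use $r$ segments, each made of $k$ blocks of length $n$, and $\lceil4\beta nk/q\rceil$ further pairs of samples. Given $N$, take the largest $k$ for which these fit. Only $O(1)$ samples remain unused. Put $d=\lceil nk(R_s+\gamma)\rceil$. By (14), $d\le\beta nk$.

*Encoding.*

1. From each further pair $(x,x')$ with $x\ne x'$, output the bit $\mathbb 1\{x<x'\}$, for a fixed order on $\mathcal X$. This is von Neumann's procedure. Publish the first $2\beta nk$ bits as a seed, or publish zeros if there are too few. The seed specifies a binary $d\times\beta nk$ Toeplitz matrix $G$.
2. In each block, publish $M_0$ and compute $K$.
3. In each segment, arrange the $k$ values of $K$ as the rows of an array $\mathbf K$. Publish $\Sigma$, the list of the syndromes of its $\beta n$ columns.
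4. The secret is the concatenation of the $r$ strings $G\mathbf K$, with each array read as a vector.

*Decoding.* An authorized set applies its inner decoder to every block, corrects every column using $\Sigma$, and applies $G$.

### B. Coding Scheme Analysis

*1) Rates and complexity.* The number of public bits is at most

$$rnk(R_p-2\gamma)+r\gamma nk+2\beta nk\le rnkR_p\le NR_p.$$

The secret rate $rd/N$ tends to $r(R_s+\gamma)/(r+8\beta/q)>R_s$. Table lookups and syndrome operations cost $O(N)$. Each of the $r$ Toeplitz products is a convolution and costs $O(N\log N)$.

*2) Reliability.* A segment is decoded correctly if at most $\theta k$ of its blocks are wrong. The blocks are independent, so (14) and Hoeffding's inequality give $P_e\le re^{-\theta^2k/2}$.

*3) Security and uniformity.* Fix $\mathcal B$ and one segment. Let $E$ consist of the messages $M_0$ and the observations of $\mathcal B$ in that segment. Put $\lambda=nk(R_s+4\gamma)$. The variable $-\log p(\mathbf K|E)$ is a sum of $k$ bounded i.i.d. terms, so (14) gives

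$$\epsilon\triangleq\mathbb P[p(\mathbf K|E)>2^{-\lambda}]\le2^{-\Omega(k)}.$$

Suppose first that the seed is uniform, so that $G$ is two-universal. We follow the usual proof of the leftover hash lemma. Delete the event of probability $\epsilon$ above, and call the remaining measure $p'$. This changes the distance in (15) below by at most $2\epsilon$.

By two-universality and the Cauchy–Schwarz inequality, each value $(\sigma,e)$ of $(\Sigma,E)$ then contributes at most

$$\Big(2^d\sum_wp'(w,\sigma,e)^2\Big)^{1/2}\le\big(2^{d-\lambda}p(e)\,p(\sigma,e)\big)^{1/2},$$

where $w$ ranges over the values of $\mathbf K$. There are at most $2^{\gamma nk}$ values of $\sigma$. Summing over them by Cauchy–Schwarz, and then over $e$, gives

$$\mathbb V\big(p_{G\mathbf K,G,\Sigma,E},\ p_{\rm unif}\,p_{G,\Sigma,E}\big)\le2\epsilon+2^{(d+\gamma nk-\lambda)/2}=2^{-\Omega(k)}. \tag{15}$$

Step 1 produces too few bits with probability $2^{-\Omega(k)}$, and otherwise the seed is exactly uniform. Given the seed, the segments are independent of each other and of the samples used in Step 1. Hence

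$$\Delta\triangleq\mathbb V\big(p_{SMY_{\mathcal B}^{1:N}},\ p_{\rm unif}\,p_{MY_{\mathcal B}^{1:N}}\big)$$

is at most $r$ times the bound in (15), plus twice the failure probability of Step 1. By [21, Lemma 1],

$$\log|\mathcal S|-H(S|MY_{\mathcal B}^{1:N})\le\Delta\log(|\mathcal S|/\Delta)=2^{-\Omega(N)}.\qquad∎$$

## VII. Proof of Theorem 1

Write $\Delta_O=\rho_O(b')-\rho_O(b)$. For the $n$-fold source, take $\bar U=\Phi_b$ and $\bar V=\Phi_{b'}$ from Lemma 1. Then $\bar U-\bar V-X^{1:n}-Y_{[J]}^{1:n}$, and $H(\bar V|\bar UO^{1:n})=n\Delta_O+O(\sqrt n)$. Consequently, up to terms $O(\sqrt n)$,

$$\begin{aligned}
I(\bar V;Y_{\mathcal A}^{1:n}|\bar U)-I(\bar V;Y_{\mathcal B}^{1:n}|\bar U)&=n(\Delta_{\mathcal B}-\Delta_{\mathcal A}),\\
I(\bar U;X^{1:n}|Y_{\mathcal A}^{1:n})&=n(\rho_{\mathcal A}(b)-\rho_X(b)),\\
I(\bar V;X^{1:n}|\bar UY_{\mathcal A}^{1:n})&=n(\Delta_{\mathcal A}-\Delta_X).
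\end{aligned} \tag{16}$$

*Step 1: the rate under a stronger constraint.* Apply Fact 1 to the $n$-fold source and let $n\to\infty$. This proves (5) whenever

$$R_p>\max_{\mathcal A}\rho_{\mathcal A}(b)+\max_{\mathcal A}\Delta_{\mathcal A}-\rho_X(b'). \tag{17}$$

*Step 2: Fact 1 holds with (7) in place of (2).* Given $U-V-X-Y_{[J]}$, take $W_1=U$, $W_2=(U,V)$, a large $b'$, and

$$b_2=\max_{\mathcal A}H(V|UY_{\mathcal A}),\qquad b_1=\max_{\mathcal A}H(UV|Y_{\mathcal A})-b_2\ge0.$$

Then $\rho_O(b')=H(UV|O)$ and

$$\rho_O(b)=\min\{H(UV|O),\ H(U|O)+b_2,\ b_1+b_2\}.$$

It follows that $\Delta_{\mathcal A}=0$ and $\Delta_{\mathcal B}\ge H(V|UY_{\mathcal B})-b_2$. The right side of (5) is thus at least

$$\min_{\mathcal B}H(V|UY_{\mathcal B})-\max_{\mathcal A}H(V|UY_{\mathcal A}),$$

which is the bracket in (1). The right side of (17) equals

$$\max_{\mathcal A}H(UV|Y_{\mathcal A})-H(UV|X)=\max_{\mathcal A}I(V;X|Y_{\mathcal A}).$$

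So, for every finite source, the bracket in (1) is a lower bound on $C_s(R_p)$ whenever (7) holds strictly.

*Step 3: conclusion.* Return to general $W$, $b$ and $b'$, and apply Step 2 to the $n$-fold source with $(\bar U,\bar V)$. Adding the last two lines of (16) gives

$$I(\bar V;X^{1:n}|Y_{\mathcal A}^{1:n})=n(\rho_{\mathcal A}(b')-\rho_X(b'))+O(\sqrt n).$$

This proves (5) when (6) is strict. The case of equality follows from (3). The last assertion of the theorem follows from Proposition 1. ∎

## VIII. Proofs of Theorems 2 and 3

### A. Preliminary Results

**Lemma 4.** Fix $W$.

(a) Let $\mathcal A_0$ be weakest, and choose a cut $\mathcal T_{\mathcal B}$ for each $\mathcal B$. If $R_p\ge I(W;X|Y_{\mathcal A_0})$, then

$$C_s(R_p)\ge\min_{\mathcal B}\big[I(W;Y_{\mathcal A_0}|W_{\mathcal T_{\mathcal B}})-I(W;Y_{\mathcal B}|W_{\mathcal T_{\mathcal B}})\big].$$

(b) Let $\mathcal B_0$ be strongest, choose a cut $\mathcal T_{\mathcal A}$ for each $\mathcal A$, and put

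$$R=\min_{\mathcal A}\big[I(W_{\mathcal T_{\mathcal A}};Y_{\mathcal A})-I(W_{\mathcal T_{\mathcal A}};Y_{\mathcal B_0})\big].$$

If $R_p\ge I(W;X|Y_{\mathcal B_0})-R$, then $C_s(R_p)\ge R$.

*Proof.* (a) In Theorem 1, take $b=c^{\mathcal A_0}$ and $b'$ large. Since $c^{\mathcal A}\le b$, Lemma 2(i) gives $\rho_{\mathcal A}(b)=\rho_{\mathcal A}(b')=H(W|Y_{\mathcal A})$. Lemma 2(iii) gives

$$\rho_{\mathcal B}(b')-\rho_{\mathcal B}(b)\ge H(W|W_{\mathcal T_{\mathcal B}}Y_{\mathcal B})-H(W|W_{\mathcal T_{\mathcal B}}Y_{\mathcal A_0}),$$

which is the stated difference. The right side of (6) is $H(W|Y_{\mathcal A_0})-H(W|X)=I(W;X|Y_{\mathcal A_0})$.

(b) Take $b=0$ and $b'=c^{\mathcal B_0}$. Then $\rho_O(b)=0$ and $c^X\le b'\le c^{\mathcal B}$. The three parts of Lemma 2 give, in order,

$$\rho_X(b')=H(W|X),\qquad \rho_{\mathcal B}(b')=H(W|Y_{\mathcal B_0}),\qquad \rho_{\mathcal A}(b')\le H(W|Y_{\mathcal B_0})-R.$$

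Substitute these in (5) and (6). ∎

For a symmetric observation, the definitions give

$$i_O(q)=\phi_O(1)-\phi_O(1-h(q)). \tag{18}$$

**Lemma 5.** Let $X$ be a uniform bit, and let $O,O'$ be symmetric, with $\phi_O=F\circ\phi_{O'}$ for a concave $F$. If $U-V-X-Y_{[J]}$, then

$$I(V;O|U)\le F\big(I(V;O'|U)\big).$$

In particular, $I(V;O|U)\le\phi_O(I(V;X|U))$.

*Proof.* Put $\zeta_U=\phi_{O'}(1-h(\pi_U))$, and define $\zeta_V$ in the same way. By (18),

$$s_u\triangleq I(V;O'|U=u)=\mathbb E[\zeta_V|U=u]-\zeta_u.$$

Similarly,

$$I(V;O|U=u)=\mathbb E[F(\zeta_V)|U=u]-F(\zeta_u)\le F(\zeta_u+s_u)-F(\zeta_u)\le F(s_u).$$

The first inequality is Jensen's. The second uses concavity and $F(0)=0$. Average over $u$ and apply Jensen's inequality again. The last claim is the case $O'=X$. ∎

### B. Proof of Theorem 2

Let $R\ge0$ denote the right side of (8).

*Converse.* Fix $\mathcal A$, and a pair $(U,V)$ that is admissible in Fact 2 for $(\mathcal A,\mathcal B_0)$. By Lemma 5, $I(V;Y_{\mathcal B_0}|U)\le\phi_{\mathcal B_0}(I(V;X|U))$. By continuity, there is therefore $t\le I(V;X|U)$ with

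$$\phi_{\mathcal B_0}(t)=I(V;Y_{\mathcal B_0}|U).$$

Lemma 5 and the concavity assumption give $I(V;Y_{\mathcal A}|U)\le\phi_{\mathcal A}(t)$. The objective in Fact 2 is thus at most $\phi_{\mathcal A}(t)-\phi_{\mathcal B_0}(t)$. Moreover,

$$R_p\ge I(V;X|Y_{\mathcal A})\ge I(V;X|UY_{\mathcal A})=I(V;X|U)-I(V;Y_{\mathcal A}|U)\ge t-\phi_{\mathcal A}(t).$$

Hence $C_s(R_p)\le R$.

*Achievability.* For each $\mathcal A$, the continuous function $\phi_{\mathcal A}-\phi_{\mathcal B_0}$ vanishes at $0$ and is at least $R$ at some point that is feasible in (8). Also, $t-\phi_{\mathcal A}(t)=I(V_t;X|Y_{\mathcal A})$ is nondecreasing in $t$. So there is $t_{\mathcal A}$ with

$$\phi_{\mathcal A}(t_{\mathcal A})-\phi_{\mathcal B_0}(t_{\mathcal A})=R,\qquad t_{\mathcal A}-\phi_{\mathcal A}(t_{\mathcal A})\le R_p. \tag{19}$$

Sort these numbers as $t_1\le\dots\le t_L$. By cascading BSCs, realize $W_\ell=V_{t_\ell}$ as a Markov chain $W_1-\dots-W_L-X$. Assign to $\mathcal A$ the prefix that ends at $t_{\mathcal A}$. The minimum in Lemma 4(b) then equals $R$.

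Finally, apply (19) to a set $\mathcal A$ with $t_{\mathcal A}=t_L$. This gives

$$I(W;X|Y_{\mathcal B_0})-R=t_L-\phi_{\mathcal B_0}(t_L)-R=t_L-\phi_{\mathcal A}(t_L)\le R_p.$$

Lemma 4(b) yields $C_s(R_p)\ge R$.

If $\phi_{\mathcal B_0}(t)=zt$ with $z>0$, then the concavity assumption holds with the function $s\mapsto\phi_{\mathcal A}(s/z)$. ∎

### C. Proof of Theorem 3

*Achievability.* By (13), each inner maximum in (9) and (10) has the form $\max\mathbb E\,\psi(\pi)$, where $\psi$ is continuous and the law of $\pi$ on $[0,1]$ has mean $p$. This is the upper concave envelope of $\psi$ at $p$, and it is attained by a law with at most two atoms.

Choose such a maximizer for every $\mathcal B$ in part (a), or for every $\mathcal A$ in part (b), and apply Lemma 3 to these maximizers. Since $W$ determines $X$,

$$I(W;O|W_{\mathcal T})=I(X;O|W_{\mathcal T}),\qquad I(W;X|O)=H(X|O).$$

By (13), each cut gives the same information quantities as the corresponding maximizer. Lemma 4(a) now gives (9). Lemma 4(b) gives (10), because the right side of (10) is nonnegative.

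*Converse.* Let $U-V-X-Y_{[J]}$, and write $Y=Y_{\mathcal A}$ and $Z=Y_{\mathcal B}$. The objective in Fact 2 equals both

$$[I(X;Y|U)-I(X;Z|U)]-[I(X;Y|V)-I(X;Z|V)] \tag{20}$$

and

$$[I(V;Y)-I(V;Z)]-[I(U;Y)-I(U;Z)]. \tag{21}$$

Under the equality condition of (a), the second bracket in (20) is nonnegative for every pair $(\mathcal A_0,\mathcal B)$. Under that of (b), the second bracket in (21) is nonnegative for every pair $(\mathcal A,\mathcal B_0)$. In each case, Fact 2 gives the matching upper bound. ∎

### D. Verification of the Examples

*Example 1.* Let $g(t)=\phi_{\{1\}}(t)-zt$. By strict concavity, $g>0$ on $(0,t_0)$ and $g\le0$ on $[t_0,1]$. Since $\phi_{\{1\}}(t)\le t$, we have $z+\delta\le1$, so the source is well defined.

Theorem 2 applies, and its rate constraint is inactive. The minimum in (8) is attained at $\{1\}$ or $\{2\}$, so

$$C_s(R_p)=\min\{\max_tg(t),\ \max_t\delta t\}=\delta.$$

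For any $(U,V)$ in (1), put $t=I(V;X|U)$. By Lemma 5, the bracket in (1) is at most $\min\{g(t),\delta t\}$, which is at most $\delta t_0$.

*Example 2.* For all $(U,V)$, the quantity $I(V;Y_1|U)$ is the average of $I(V;Y_2|U)$ and $I(V;Y_3|U)$. Hence $R_0(R_p)=0$.

Here $i_{\{2\}}(q)=h(q/2)-q$ and $i_{\{3\}}(q)=i_{\{2\}}(1-q)$. For $\mathcal B=\{3\}$, let $\pi_U$ equal $1/5$ with probability $5/8$, and $1$ otherwise. The bracket in (9) is then

$$\tfrac5{16}\big[h(0.1)-h(0.4)+0.6\big]=0.0306\ldots$$

The mirror image of $U$ gives the same value for $\mathcal B=\{2\}$.

*Example 3.* The function $g(t)=\phi_{\{2\}}(t)-zt$ is strictly concave and vanishes at $0$ and $1$, so $g\ge0$ and $0<\delta\le z$. With $\tau=1-h(q)$, (18) gives

$$i_{\{1\}}(q)-i_{\{2\}}(q)=g(\tau),\qquad i_{\{1\}}(q)-i_{\{3\}}(q)=\delta(1-\tau).$$

So $Y_1$ is more capable than $Y_2$ and $Y_3$. Both inner maxima in (9) equal $\delta$, since $U=V_t$ makes $\tau$ equal to any prescribed constant $t$. Thus $C_s(R_p)=\delta$.

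By (20) and Jensen's inequality, with $t=I(U;X)$,

$$R_0(R_p)\le\max_{t\in[0,1]}\min\{g(t),\delta(1-t)\}<\delta.$$

The last inequality holds because $g(0)=0$ and $\delta(1-t)<\delta$ for $t>0$.

## IX. Proof of Proposition 2

Achievability is the special case of Theorem 1 leading to (7), with $U$ constant.

For the converse, write $Y=Y_{\mathcal A_0}$ and define

$$V_i=(M,S,X^{1:i-1},Y^{i+1:N}).$$

This variable does not depend on $\mathcal B$. Since $S$ takes at most $|\mathcal X|^N$ values, Fano's inequality gives $H(S|MY^{1:N})=o(N)$. As the source is memoryless,

$$\begin{aligned}NR_p+o(N)&\ge I(MS;X^{1:N}|Y^{1:N})\\&=\sum_iI(MSX^{1:i-1}Y^{1:i-1}Y^{i+1:N};X^i|Y^i)\ \ge\ \sum_iI(V_i;X^i|Y^i).\end{aligned} \tag{22}$$

Fix $\mathcal B$, and put $Z=Y_{\mathcal B}$ and $U_i=(M,Z^{1:i-1},Y^{i+1:N})$. Define $D_i(T)=I(T;Y^i)-I(T;Z^i)$. Security, Fano's inequality and the sum identity [22, Lemma 17.12] give

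$$NR_s-o(N)\le I(S;Y^{1:N}|M)-I(S;Z^{1:N}|M)=\sum_i\big[D_i(U_iS)-D_i(U_i)\big].$$

Because $Y\succeq Z$, the quantity $D_i(T)$ is nonnegative and can only increase when $T$ is refined, as long as $T-X^i-(Y^i,Z^i)$. Hence

$$D_i(U_iS)-D_i(U_i)\le D_i(V_iZ^{1:i-1})=D_i(V_i).$$

The equality holds because, given $X^{1:i-1}$, the sequence $Z^{1:i-1}$ is independent of $(V_i,Y^i,Z^i)$.

Let $Q$ be uniform on $[N]$ and independent of everything else, and set $V=(Q,V_Q)$. By (22), $I(V;X^Q|Y^Q)\le R_p+o(1)$. By the preceding bounds, for every $\mathcal B$,

$$R_s\le I(V;Y^Q)-I(V;Y_{\mathcal B}^Q)+o(1).$$

By time sharing, the right side of (11) is concave in $R_p$, and hence continuous for $R_p>0$. Letting $N\to\infty$ completes the proof. ∎

## X. Concluding Remarks

Binning several auxiliary variables separately allows different sets of participants to use different auxiliary variables. This improves the rate of [1], [5] by an unbounded factor, and it attains the capacity under the assumptions of Theorem 2 and the equality conditions of Theorem 3.

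We do not claim that Theorem 1 gives the capacity of every source, nor that the number of its auxiliary variables can be bounded in general. The scheme of Proposition 1 does reach the capacity of every finite source. Unlike the polar construction of [1], however, it uses an inner table found by search, and we have not bounded the size of this table in terms of the gap to capacity. It would be useful to achieve the rates of Theorem 1 with complexity polynomial in the inverse gap.
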